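# A Short Proof of Instance-Optimality for Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Cohen, Dahmen and DeVore states that $2k$ steps of Orthogonal Matching Pursuit, run on $O(k\log N)$ random measurements of a vector in $\mathbb R^N$, recover that vector with high probability to within $5+146\sqrt2$ times its best $k$-term error. We give a short, self-contained proof. One inequality compares the correlations found by the algorithm with the entries of the vector, and integrating it bounds the number of steps. There is no induction, no dyadic decomposition and no need to decide which selected indices are correct. The proof uses only one of the three original hypotheses and lowers the constant to $1.07$. It also shows that $\lceil(1+\varepsilon)k\rceil$ steps suffice.

**Key Words:** Orthogonal matching pursuit, instance optimality in probability, restricted isometry property, best $k$-term approximation.

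**AMS Subject Classification:** 94A12, 41A46, 68P30

## 1 Introduction

In compressed sensing, a signal $x\in\mathbb R^N$, $N\ge2$, is observed through the measurements

$$y=\Phi x, \tag{1.1}$$

where the $n\times N$ matrix $\Phi$ typically has far fewer rows than columns. A decoder turns $y$ into an approximation of $x$, and it is judged against the error made by keeping the largest entries of $x$. We write $\|\cdot\|$ for the Euclidean norm, and $x_T$ for the vector that agrees with $x$ on $T$ and vanishes elsewhere. If $S$ indexes $k$ entries of largest modulus, this benchmark is

$$\sigma_k(x):=\|x_{S^c}\|. \tag{1.2}$$

No fixed matrix with $n\ll N$ allows an error of at most $C_0\sigma_k(x)$ for all $x$ at once [5]. One therefore draws $\Phi$ at random and asks for this bound with high probability for each given $x$. This is called *instance-optimality in probability*.

Our subject is the main theorem of Cohen, Dahmen and DeVore in [3], which asserts this property for $2k$ steps of Orthogonal Matching Pursuit (OMP). Section 2 states the result and describes the earlier arguments. The proof consists of a standard covering lemma (Section 3), a deterministic count of the steps (Section 4) and a choice of constants (Section 5).

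## 2 Orthogonal Matching Pursuit: the result and its predecessors

Let $\phi_1,\dots,\phi_N$ be the columns of $\Phi$. OMP starts from $\Lambda_0=\emptyset$ and $x^0=0$. Given $\Lambda_i$ and $x^i$, it computes the residual and its largest correlation with a column,

$$r^i:=y-\Phi x^i,\qquad \lambda_i:=\max_{1\le j\le N}|\langle r^i,\phi_j\rangle|. \tag{2.1}$$

It picks an index $j_{i+1}$ attaining the maximum and sets $\Lambda_{i+1}:=\Lambda_i\cup\{j_{i+1}\}$. It then takes for $x^{i+1}$ a minimizer of $\|y-\Phi z\|$ among the vectors $z$ supported in $\Lambda_{i+1}$. Ties may be broken in any way.

Our only assumption on the random matrix is the concentration property of [3], in which $b_1,c_1>0$ are fixed constants.

**P1:** For each $v\in\mathbb R^N$ and $\delta\in(0,1]$,
$$\mathbb P\Big\{\big|\|\Phi v\|^2-\|v\|^2\big|>\delta\|v\|^2\Big\}\le b_1e^{-c_1n\delta^2}. \tag{2.2}$$

Tropp and Gilbert [10] showed that $k$ steps of OMP recover a given $k$-sparse vector, with high probability, from $O(k\log N)$ Gaussian or Bernoulli measurements. Theorem 5.1 of [3] treats arbitrary vectors. Besides P1, it assumes that the columns are independent (P0) and that each $\langle z,\phi_j\rangle$ obeys a tail bound (P2). It concludes that $\|x-x^{2k}\|\le(5+146\sqrt2)\sigma_k(x)$ with probability greater than $1-N^{-\beta}$, provided that $n\ge ak\log N$ with $a$ large enough in terms of $\beta$. The following theorem contains that statement.

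**Theorem 2.1** *Let $\Phi$ satisfy* P1, *let $x\in\mathbb R^N$ and let $1\le k\le N$. Then*
$$\|x-x^{2k}\|\le1.07\,\sigma_k(x) \tag{2.3}$$
*outside an event of probability at most*
$$b_1(eN/k)^{12k}e^{-c_1n/2500}. \tag{2.4}$$
*For any $\beta>0$, this is less than $N^{-\beta}$ whenever $n\ge ak\log N$ and $a\ge2500(36+\beta+b_1)/c_1$.*

For its proof, [3] refers to the manuscript [4], which we know only through the outline in [3]. That argument shows that, with high probability, OMP selects indices $j$ with $|x_j|\ge\sigma_k(x)/\sqrt k$.

A second line of work rests on the Restricted Isometry Property (RIP) of Candès and Tao [2]. Zhang [14] proved stable recovery in $30k$ steps under the RIP, and Xu [13] deduced instance-optimality in probability with a number of steps of at least $15k$. Refinements of Zhang's argument give $12k$ steps in the book of Foucart and Rauhut [7], and $\lceil2.8k\rceil$ steps for exactly sparse vectors in the work of Wang and Shim [11]. These proofs split the missing support into dyadic blocks, prove exponential decay of the residual block by block, and induct on the number of missing indices.

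The simplest proof of this kind known to us is that of Cohen, Dahmen and DeVore [6]. It still needs the decay estimate, a count of the missing indices and an induction on the sparsity level with two cases, and it uses more than $100k$ steps. None of these RIP arguments reaches $2k$ steps. The proof below needs neither the decay estimate nor any bookkeeping of missing indices.

## 3 What is needed from the matrix $\Phi$

We do not treat the tail $x_{S^c}$ as noise. Instead, we ask $\Phi$ to be nearly isometric in this one additional direction, a familiar device in sketching for least squares problems (see [12]). For $w\in\mathbb R^N$ and $T\subset\{1,\dots,N\}$, let $V_T$ be the span of $w$ and the coordinate vectors $e_j$, $j\in T$.

**RIP$(s,\delta,w)$:** For every $T$ with $|T|\le s$,
$$|\langle\Phi u,\Phi v\rangle-\langle u,v\rangle|\le\delta\|u\|\|v\|,\qquad u,v\in V_T. \tag{3.1}$$

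A symmetric bilinear form on a Euclidean space attains its norm on the diagonal, so it is enough to check (3.1) for $u=v$. In particular, RIP$(s,\delta,0)$ is the usual RIP: $\big|\|\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $s$-sparse $v$.

The covering argument of Baraniuk, Davenport, DeVore and Wakin [1] is unaffected by the extra direction. We include it for completeness.

**Lemma 3.1** *Let $\Phi$ satisfy* P1, *and fix $w\in\mathbb R^N$, $1\le k\le N$ and $0<\delta<1$. Then* RIP$(3k,\delta,w)$ *fails with probability at most $b_1(eN/k)^{12k}e^{-c_1n\delta^2/4}$.*

**Proof:** It suffices to consider the sets $T$ of size $s:=\min(3k,N)$. In the unit sphere of each $V_T$, choose a maximal $1/4$-separated set. By comparison of volumes, it has at most $9^{s+1}$ points. The total number of points is therefore at most
$$\binom Ns9^{s+1}\le(eN/k)^{3k}\,9^{4k}\le(eN/k)^{12k}.$$
Put $B(u,v):=\langle\Phi u,\Phi v\rangle-\langle u,v\rangle$. By P1, outside an event of the stated probability, $|B(q,q)|\le\delta/2$ at every chosen point $q$.

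Let $M$ be the norm of $B$ on $V_T$. Take a unit vector $v\in V_T$ with $|B(v,v)|=M$ and a chosen point $q\in V_T$ with $\|v-q\|\le1/4$. Then
$$M\le|B(q,q)|+|B(v-q,v+q)|\le\delta/2+M/2,$$
so $M\le\delta$. □

## 4 Counting the steps of the decoder

If $\Phi$ is the identity, the numbers $\lambda_0,\lambda_1,\dots$ are the $|x_j|$ in decreasing order. We shall show that a weak form of this fact survives under (3.1). Until the error is close to $\sigma_k(x)$, the $\lambda_i$ below any given level carry little more energy than the entries of $x_S$ below a slightly higher level. This forces the number of steps to be little more than $k$.

For $0<\delta<1$, put
$$\rho:=\frac1{1-\sqrt\delta},\qquad\alpha:=\frac{1+\delta}{1-\delta},\qquad A(\delta):=(1+\delta)\,\alpha\rho^2. \tag{4.1}$$
All three tend to $1$ as $\delta\to0$.

**Theorem 4.1** *Let $x\in\mathbb R^N$ and $0\le k\le N$, let $S$ be as in* (1.2), *and let $m>A(\delta)k$ be an integer. If $\Phi$ satisfies* RIP$(k+m,\delta,x_{S^c})$, *then*
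$$\|x-x^m\|\le\frac{\sqrt{1+\delta}}{1-\delta}\,\sigma_k(x). \tag{4.2}$$

**Proof:** Write $\sigma:=\sigma_k(x)$. We first show that the residual is controlled by the small entries of $x$:
$$\|r^i\|^2\le\alpha\Big(\sigma^2+\sum_{j\in S:\ |x_j|\le\rho\lambda_i}x_j^2\Big),\qquad0\le i\le m. \tag{4.3}$$
Let $u:=x-x^i$, so that $\Phi u=r^i$, and let
$$T:=\Lambda_i\cup\{j\in S:\ |x_j|>\rho\lambda_i\}.$$
Every $j\in T$ satisfies $u_j\langle r^i,\phi_j\rangle\le u_j^2/\rho$. Indeed, if $j\in\Lambda_i$, then $\langle r^i,\phi_j\rangle=0$ by the least squares property. Otherwise $u_j=x_j$ and $|\langle r^i,\phi_j\rangle|\le\lambda_i<|x_j|/\rho$.

We sum over $T$ and apply (3.1) to $u$ and $u_T$, which both lie in $V_{S\cup\Lambda_i}$. This gives
$$\|u_T\|^2-\delta\|u\|\|u_T\|\le\langle\Phi u,\Phi u_T\rangle\le(1-\sqrt\delta)\|u_T\|^2.$$
Hence $\|u_T\|\le\sqrt\delta\,\|u\|$, that is, $(1-\delta)\|u\|^2\le\|u_{T^c}\|^2$. Since $u=x$ outside $T$,
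$$\|r^i\|^2\le(1+\delta)\|u\|^2\le\alpha\|x_{T^c}\|^2,$$
and (4.3) follows.

Next, $\|r^{i+1}\|\le\|r^i-c\,\phi_{j_{i+1}}\|$ for every real $c$, and $\|\phi_{j_{i+1}}\|^2\le1+\delta$. Optimizing in $c$ gives the usual bound
$$\lambda_i^2\le(1+\delta)\big(\|r^i\|^2-\|r^{i+1}\|^2\big). \tag{4.4}$$

Suppose now that $\|r^m\|^2>\alpha\sigma^2$. The residual norms do not increase, so (4.3) shows that $\lambda_0,\dots,\lambda_{m-1}$ are positive. We claim that, for every $t>0$,
$$\sum_{i<m:\ \lambda_i\le t}\lambda_i^2\ \le\ (1+\delta)\,\alpha\sum_{j\in S:\ |x_j|\le\rho t}x_j^2. \tag{4.5}$$
If the left sum is not empty, let $l$ be its first index. Adding (4.4) for $l\le i<m$ bounds that sum by
$$(1+\delta)\big(\|r^l\|^2-\|r^m\|^2\big)\le(1+\delta)\big(\|r^l\|^2-\alpha\sigma^2\big).$$
Since $\lambda_l\le t$, the claim follows from (4.3).

Multiply (4.5) by $2t^{-3}$ and integrate over $t>0$, using $\int_b^\infty2t^{-3}\,dt=b^{-2}$. Each $i<m$ contributes exactly $1$ to the left sum. Each $j\in S$ with $x_j\ne0$ contributes exactly $\rho^2$ to the right sum. Therefore
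$$m\le(1+\delta)\,\alpha\rho^2k=A(\delta)k,$$
contrary to the hypothesis.

We conclude that $\|r^m\|^2\le\alpha\sigma^2$. As $x-x^m\in V_{S\cup\Lambda_m}$, we also have $(1-\delta)\|x-x^m\|^2\le\|r^m\|^2$, and (4.2) follows. □

Inequality (4.4) is classical. The use of $\Phi^{\mathsf T}r^i$ as a proxy for $x-x^i$, which underlies (4.3), is standard in the analysis of greedy decoders such as CoSaMP [9].

The closest precedent for (4.5) known to us is due to Livshitz and Temlyakov [8, Lemma 2.1], who compare the gain of a step with the size of the entries not yet selected. Combining this with a theorem of Zhang's type, they recover $k$-sparse vectors in $\lceil(1+\varepsilon)k\rceil$ steps when $k$ is large and the nonzero entries are random or of comparable size. What appears to be new here is the comparison (4.5) at all levels $t$, followed by its integration. It makes the relative sizes of the entries irrelevant.

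## 5 Estimates in probability

It remains to choose $\delta$.

**Proof of Theorem 2.1:** Take $\delta=1/25$. Then $\rho=5/4$, $\alpha=13/12$, and
$$A(\delta)=\frac{169}{96}<2,\qquad\frac{\sqrt{1+\delta}}{1-\delta}=\frac{5\sqrt{26}}{24}<1.07. \tag{5.1}$$
By Lemma 3.1, RIP$(3k,\delta,x_{S^c})$ holds outside an event of probability at most (2.4). When it holds, Theorem 4.1 with $m=2k$ gives (2.3).

Finally, $eN/k\le N^3$ because $N\ge2$. Under the stated conditions on $n$ and $a$, the quantity (2.4) is therefore at most
$$b_1N^{-k(\beta+b_1)}\le b_12^{-b_1}N^{-\beta}<N^{-\beta}.$$
This completes the proof. □

The bound (2.4) is already exponentially small in $n$ when $n\ge a'k\log(eN/k)$ with $a'$ large enough. Thus OMP works in a wider range of $k$ than the one stated in [3]. A smaller $\delta$ also reduces the number of steps.

**Corollary 5.1** *Let $0<\varepsilon\le1$, $1\le k\le N$ and $m:=\lceil(1+\varepsilon)k\rceil$.*

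(i) *If $\Phi$ satisfies* P1, *then for each $x\in\mathbb R^N$,*
$$\|x-x^m\|\le(1+\varepsilon^2/12)\,\sigma_k(x) \tag{5.2}$$
*outside an event of probability at most $b_1(eN/k)^{12k}e^{-c_1\varepsilon^4n/2500}$.*

(ii) *If a fixed matrix $\Phi$ satisfies the usual RIP of order $k+m$ with constant $\varepsilon^2/25$, then $x^m=x$ for every $k$-sparse $x$.*

**Proof:** Take $\delta=\varepsilon^2/25$. Then $A(\delta)$ is a power series in $\varepsilon$ with nonnegative coefficients and constant term $1$. So (5.1) gives $A(\delta)\le1+\frac{73}{96}\varepsilon$, and hence $m>A(\delta)k$. The constant in (4.2) is at most $\alpha\le1+\varepsilon^2/12$. Since $k+m\le3k$, part (i) follows from Lemma 3.1 and Theorem 4.1. Part (ii) is Theorem 4.1 with $x_{S^c}=0$. □

Xu [13, Remark 3] asked for the least $c$ such that $ck$ steps of OMP are instance-optimal in probability. For matrices satisfying P1, part (i) shows that every $c>1$ works, with the constant in the number of measurements depending on $c$. Fewer than $k$ steps cannot recover a vector with $k$ nonzero entries, so the infimum is $1$. We do not decide whether it is attained. Part (ii) replaces the factor $2.8$ of [11] by $1+\varepsilon$, without the restrictions on the entries made in [8].

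The rate for $\ell_p$ balls in Theorem 5.3 of [3] follows as well. Let $1\le p<2$, $\gamma:=1/p-1/2$ and $l:=\lfloor k/2\rfloor$. Apart from the $l$ largest, the entries of $x$ have modulus at most $(l+1)^{-1/p}\|x\|_{\ell_p}$, so $\sigma_l(x)\le(l+1)^{-\gamma}\|x\|_{\ell_p}$. Apply Lemma 3.1, and then Theorem 4.1 with sparsity $l$, $m=k$ and $\delta=1/25$. Outside an event of probability at most (2.4), we obtain
$$\|x-x^k\|\le1.07\,\sigma_l(x)\le2\,k^{-\gamma}\|x\|_{\ell_p}. \tag{5.3}$$
The error constant is smaller than the value $10$ in [3], although (2.4) calls for more measurements than are stated there for this secondary result.

## References

[1] R. Baraniuk, M. Davenport, R. DeVore and M. Wakin, *A simple proof of the restricted isometry property for random matrices*, Constr. Approx. **28** (2008), 253–263.

[2] E. Candès and T. Tao, *Decoding by linear programming*, IEEE Trans. Inform. Theory **51** (2005), 4203–4215.

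[3] A. Cohen, W. Dahmen and R. DeVore, *A taste of compressed sensing*, IGPM Report 278, RWTH Aachen, 2007.

[4] A. Cohen, W. Dahmen and R. DeVore, *Near optimal approximation of arbitrary vectors from highly incomplete measurements*, manuscript, 2007, as cited in [3].

[5] A. Cohen, W. Dahmen and R. DeVore, *Compressed sensing and best k-term approximation*, J. Amer. Math. Soc. **22** (2009), 211–231.

[6] A. Cohen, W. Dahmen and R. DeVore, *Orthogonal matching pursuit under the restricted isometry property*, Constr. Approx. **45** (2017), 113–127; arXiv:1506.04779.

[7] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

[8] E. Livshitz and V. Temlyakov, *Sparse approximation and recovery by greedy algorithms*, IEEE Trans. Inform. Theory **60** (2014), 3989–4000; arXiv:1303.3595.

[9] D. Needell and J. A. Tropp, *CoSaMP: Iterative signal recovery from incomplete and inaccurate samples*, Appl. Comput. Harmon. Anal. **26** (2009), 301–321.

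[10] J. A. Tropp and A. C. Gilbert, *Signal recovery from random measurements via orthogonal matching pursuit*, IEEE Trans. Inform. Theory **53** (2007), 4655–4666.

[11] J. Wang and B. Shim, *Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?*, IEEE Trans. Signal Process. **64** (2016), 4194–4202; arXiv:1211.4293.

[12] D. P. Woodruff, *Sketching as a tool for numerical linear algebra*, Found. Trends Theor. Comput. Sci. **10** (2014), 1–157.

[13] Z. Xu, *A remark about orthogonal matching pursuit algorithm*, arXiv:1005.3093, 2010.

[14] T. Zhang, *Sparse recovery with orthogonal matching pursuit under RIP*, IEEE Trans. Inform. Theory **57** (2011), 6215–6221; arXiv:1005.2249.
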